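# Boundary stabilization of reaction-diffusion equations by a stable finite-dimensional controller of asymptotically minimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear time-invariant output feedback stabilization of a linear 1-D reaction-diffusion equation, with Dirichlet actuation at one end and a Dirichlet or Neumann measurement at the other. Any decay rate $\delta$ is known to be achievable by a finite-dimensional controller of large enough order. We design a controller that is itself stable with rate $\delta$, and we prove that its order is asymptotically minimal. Let $N_0$ be the number of plant modes that do not decay faster than $e^{-\delta t}$. When $N_0$ tends to infinity through an increase of the constant reaction coefficient or of $\delta$, the least order is equivalent to $4\pi^3\Gamma(1/4)^{-4}N_0^2/\log N_0$. If $k$ poles of the controller may violate its stability requirement, the least order is comparable to $N_0+N_0^2/(k+\log N_0)$, uniformly in $k$.

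## 1. Introduction

Parabolic PDEs have finitely many unstable modes, which makes them natural candidates for finite-dimensional control [2]. Katz and Fridman [8] gave a constructive observer-based design for reaction-diffusion equations when one of the input and output operators is bounded. Lhachemi and Prieur [9] treated Dirichlet actuation with a Dirichlet or Neumann measurement at the opposite end. They proved that every decay rate is achieved in $H^1$ norm once the observer has enough modes. Their theorems do not estimate this number, and they do not say whether the controller is itself stable. The latter property matters when a sensor may fail, or when the controller is tested off-line.

Later contributions include small-gain designs [5,20], computable tests for the order [10], reduction by Padé approximation [1], and reduced-order controllers for abstract parabolic systems with unbounded input and output operators [13]. In these works the order is either taken large enough or checked for a given plant. The need for a priori bounds is pointed out in [14].

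Stabilization by a stable controller is called strong stabilization. It is characterized by the parity interlacing property, due to Youla, Bongiorno and Lu [21] for rational plants and to Staffans [18] for the Callier–Desoer class; see also [11]. The plants of [9] have no finite zeros, so this theory leads one to expect that stable controllers exist. It gives no information on their order, which even for rational plants is not bounded in terms of the order of the plant [17]. Low-order constructions such as [6] restrict the unstable zeros of the plant, whereas here the transfer function vanishes to infinite order at infinity.

This paper determines that order for the two boundary measurement problems of [9]. Call a pole *slow* if its real part is at least $-\delta$, and let $N_0$ be the number of slow poles of the plant. Let $N_k^\star$ be the least order of a linear time-invariant controller that achieves the rate $\delta$ and has at most $k$ slow poles. The spatially varying coefficients being fixed, we prove that, as $N_0\to\infty$,

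$$N_0^\star=\Big(\frac{4\pi^3}{\Gamma(1/4)^4}+o(1)\Big)\frac{N_0^2}{\log N_0},\tag{1}$$

$$N_k^\star\asymp N_0+\frac{N_0^2}{k+\log N_0}\qquad\text{uniformly in }k\ge0.\tag{2}$$

Thus the $H^1$ decay of [9] is obtained with a stable controller whose order cannot be improved to leading order. The lower bounds hold for every linear time-invariant architecture. To our knowledge, neither (1) nor the trade-off (2) was known.

Several ingredients are classical. Building a stable controller from the exponential of an interpolating function is a standard idea [4]. The extremal function of the Appendix is the equilibrium potential for a Freud weight [12,15]. We also use Euler summation [7] and the structure of the Smith predictor [16]. The main new step is to show that, for a controller of order $N$ with $o(N)$ slow poles, the fast modes act as a delay of size $1/N$ with an explicit optimal constant. This delay is then balanced against the $N_0$ slow modes.

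Section 2 collects notation and spectral facts. The stable controller is designed in Section 3, and controllers with slow poles in Section 4. The lower bounds are proved in Section 5, and Section 6 concludes. Two lemmas are deferred to the Appendix.

## 2. Notation and properties

We write $\mathbb C_+=\{\operatorname{Re}s>0\}$ and $\overline{\mathbb C}_+$ for its closure. The degree of a rational function is its number of poles on the Riemann sphere. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $p$, $q$ and on parameters declared fixed. The relation $f\asymp g$ means $cg\le f\le Cg$.

Throughout, $p\in\mathcal C^1([0,1])$ and $q\in\mathcal C^0([0,1])$ are fixed, with $p>0$ and $q\ge0$. We set

$$\ell=\int_0^1\frac{dx}{\sqrt{p(x)}},\qquad Y=\frac{\Gamma(1/4)^4}{4\pi},\qquad h_*=\frac1Y\approx0.0727 .$$

Let $\mathcal Af=-(pf')'+qf$ be defined on the functions $f\in H^2(0,1)$ with $f(1)=0$ and either $f'(0)=0$ or $f(0)=0$. Its eigenvalues $0<\lambda_1<\lambda_2<\cdots$ are simple. Let $\varphi(\cdot,\lambda)$ solve $-(p\varphi')'+q\varphi=\lambda\varphi$, with $(\varphi,\varphi')(0)=(1,0)$ in the first case and $(0,1)$ in the second.

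The Prüfer angle defined by $\tan\theta=\sqrt{\lambda p}\,\varphi/(p\varphi')$ satisfies $\theta'=\sqrt{\lambda/p}+O(1)$ for $\lambda\ge1$. Hence

$$\mathcal N(t):=\#\{n:\lambda_n\le t\}=\ell\sqrt t/\pi+O(1).\tag{3}$$

The function $\varphi(1,\cdot)$ is entire of order $1/2$. By Hadamard's theorem, $\varphi(1,-s)=\varphi(1,0)\Delta_0(s)$ with $\Delta_0(s)=\prod_n(1+s/\lambda_n)$. Inserting (3) in $\log\Delta_0(s)=\int_0^\infty\frac{s\,\mathcal N(t)}{t(t+s)}dt$ gives

$$\log|\Delta_0(s)|\le C\sqrt{|s|},\qquad \lim_{R\to\infty}R^{-1/2}\log\Delta_0(Rw)=\ell\sqrt w .\tag{4}$$

The bound holds on $\mathbb C$, and the limit is locally uniform in $\mathbb C\setminus(-\infty,0]$.

## 3. Case of a stable controller

Consider, for $t>0$ and $x\in(0,1)$,

$$z_t=(p(x)z_x)_x+(q_c-q(x))z,\qquad z(t,1)=u(t),\tag{5}$$

with $q_c\in\mathbb R$, in one of two configurations:

- Dirichlet measurement: $z_x(t,0)=0$ and $y(t)=z(t,0)$.
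- Neumann measurement: $z(t,0)=0$ and $y(t)=z_x(t,0)$.

All results below cover both. A *controller of order $N$* is a real system

$$\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi+D_cy,\qquad \xi(t)\in\mathbb R^N.\tag{6}$$

The controller of [9] has this form, its state being $u$ together with the estimated modes. Given $\delta\ge0$, we call (6) *$\delta$-stabilizing* if there is $M>0$ such that every classical solution of the closed loop satisfies

$$\|\xi(t)\|^2+\|z(t,\cdot)\|_{H^1}^2\le Me^{-2\delta t}\big(\|\xi(0)\|^2+\|z(0,\cdot)\|_{H^1}^2\big),\qquad t\ge0.\tag{7}$$

Here classical means $z\in\mathcal C^0(\mathbb R_+;H^2)\cap\mathcal C^1(\mathbb R_+;L^2)$. The *slow poles* of (6) are the eigenvalues of $A_c$ with real part at least $-\delta$, counted with multiplicity. We set

$$a=q_c+\delta,\qquad N_0=\mathcal N(a).$$

A change of time unit multiplies $p,q,q_c,\delta$ by $\ell^2$ and turns $\ell$ into $1$. **Outside the statements of the theorems, we assume $\ell=1$.**

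### 3.1 Spectral reduction

We use the Laplace variable shifted by $\delta$. Let

$$\Delta(s)=\Delta_0(s-a),\qquad \mu_n=a-\lambda_n,$$

so that the zeros of $\Delta$ are the $\mu_n$. To (6) we associate the polynomials $Q(s)=\det((s-\delta)I-A_c)$ and

$$P(s)=-\frac{Q(s)}{\varphi(1,0)}\Big(C_c((s-\delta)I-A_c)^{-1}B_c+D_c\Big).$$

**Lemma 1.**

*(i) If (6) is $\delta$-stabilizing, then $\chi=Q\Delta+P$ has no zero in $\mathbb C_+$.*

*(ii) Let $P$ and $Q_1\ne0$ be real polynomials such that $Q_1\Delta+P$ has no zero in $\overline{\mathbb C}_+$. Let $N>\deg P$ and $N\ge\deg Q_1$. Then there is a $\delta$-stabilizing controller of order $N$ with $D_c=0$. Its poles are the zeros of $Q_1(\cdot+\delta)$, completed by real poles less than $-\delta$. The closed loop has a unique classical solution for all data in $H^2\times\mathbb R^N$ that satisfy the boundary conditions.*

**Proof.** The solutions proportional to $e^{(s-\delta)t}$ have spatial profile $y_0\varphi(\cdot,a-s)$, output amplitude $y_0$ and input amplitude $y_0\varphi(1,0)\Delta(s)$. Inserting them in (6) gives a linear system in $(\xi(0),y_0)$ whose determinant is $\varphi(1,0)\chi(s)$. A nonzero solution of this form therefore exists exactly when $\chi(s)=0$. Taking real and imaginary parts proves (i).

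For (ii), set $Q=Q_1(1+\varepsilon s)^{N-\deg Q_1}$ with $\varepsilon>0$. In $\overline{\mathbb C}_+$, the function $|\Delta|$ grows faster than any polynomial and $|1+\varepsilon s|\ge1$. So $Q\Delta+P$ has no zero there outside a disc independent of $\varepsilon$. For small $\varepsilon$ it has none inside either. Normalize $(P,Q)$ so that $Q$ is monic, and realize it in companion form, with $D_c=0$.

Let $\phi=\varphi(\cdot,0)/\varphi(1,0)$ and $w=z-\phi u$. Then

$$w_t=(q_c-\mathcal A)w+\phi\,(q_cu-\dot u),\qquad \dot u=C_c(A_c\xi+B_cy),$$

where $y$ is the sum of $u/\varphi(1,0)$ and the trace $w(0)$ or $w'(0)$. These traces are $\mathcal A$-bounded with relative bound zero. By [3, Thm. III.2.10], the dynamics of $(w,\xi)$ is given by an analytic semigroup on $L^2\times\mathbb R^N$, whose generator has domain $D(\mathcal A)\times\mathbb R^N$.

The generator has compact resolvent, and its eigenvalues are the numbers $s-\delta$ with $\chi(s)=0$. They form a discrete subset of a sector, so the spectral bound is less than $-\delta$. By analyticity, so is the growth bound. The semigroup thus decays at rate $\delta$ on the state space and on the domain of the generator. By interpolation it does so on $D(\mathcal A^{1/2})\times\mathbb R^N$, whose norm is equivalent to that of $H^1\times\mathbb R^N$. This gives (7). ∎

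### 3.2 Control design

Fix $h>h_*$, $\gamma\in(0,1/10)$ and an integer $m\ge2/\gamma$. For large $a$, set

$$N=\Big\lceil\frac{ha}{(1/2-5\gamma)\log a}\Big\rceil,\qquad j=\lceil a^{1-\gamma}\rceil,\qquad Z=a^{1+\gamma}.$$

The controller will have order $N+j$. It is built in three steps.

*Compensation of the fast modes.* Apply Lemma A.2 with $b=3N$. It provides polynomials $P_0,Q_0$ of degree at most $N$ such that $\Phi=P_0/(Q_0\Delta)$ is holomorphic, zero-free and bounded by $1$ on $\operatorname{Re}s\ge-3N$. Define

$$\kappa(s)=\Big(\frac a{s+2a}\Big)^m,\qquad\Psi=\kappa\Phi .$$

Then $|\Psi|\le|\kappa|\le1$ on that half-plane. Since $e^{ha/N}\le a^{1/2-5\gamma}$, the lemma also gives

$$\Psi\ge ca^{-1/2+5\gamma}\ \text{ on }J:=[-2N,a],\qquad|\Phi(s)|\ge a^{-2}\ \text{ for }|s|\le2a.\tag{8}$$

*An irrational stable controller.* For $s\notin J$, let

$$\psi(s)=\int_J\frac{\mathcal N(a-t)}{\Psi(t)(s-t)}\,dt,\qquad\Lambda=\Psi\psi,\qquad\Lambda_0(s)=\int_J\frac{\mathcal N(a-t)}{s-t}\,dt .$$

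The difference

$$\Theta(s)=\Lambda(s)-\Lambda_0(s)=\int_J\frac{\mathcal N(a-t)}{\Psi(t)}\,\frac{\Psi(s)-\Psi(t)}{s-t}\,dt$$

is holomorphic on the whole half-plane $\operatorname{Re}s\ge-3N$. As $\mathcal N(a-t)$ counts the $\mu_n\ge t$, the function $e^\Lambda$ extends to

$$E(s)=e^{\Theta(s)}\prod_{\mu_n>-2N}\frac{s+2N}{s-\mu_n}.\tag{9}$$

On $\operatorname{Re}s\ge-N$, the function $E$ has no zero, and it has a simple pole at each $\mu_n$. We write $E=1+r\Phi$, which defines a meromorphic function $r$ with the same poles. The function $E$ is the return difference that we aim at.

*Rational approximation.* Only $O(\sqrt a)$ of the $\mu_n$ exceed $-2N$. We can therefore pick $\beta\in[N/2,N]$ with $|\mu_n+\beta|\ge1$ for all $n$. Let $\mathcal L$ be the line $\operatorname{Re}\zeta=-\beta$, oriented upward. Let $r_p$ be the sum of the principal parts of $r$ at the $\mu_n>-\beta$. With the Euler kernel

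$$W(s,\zeta)=\Big(\frac12+\frac{\sigma(s)}{2\sigma(\zeta)}\Big)^j,\qquad\sigma(s)=\frac{s-Z}{s+Z},$$

define

$$\tilde r(s)=r_p(s)+\frac1{2\pi i}\int_{\mathcal L}r(\zeta)\frac{1-W(s,\zeta)}{s-\zeta}\,d\zeta .$$

The integral converges by (12) below. Since $W(\zeta,\zeta)=1$, the function $\tilde r$ is real rational and strictly proper, with denominator $(s+Z)^j\prod_{\mu_n>-\beta}(s-\mu_n)$. The polynomial $P_0$ vanishes at these $\mu_n$ because $\Phi$ is holomorphic there. Hence

$$P=(s+Z)^j\,\tilde rP_0,\qquad Q_1=(s+Z)^jQ_0\tag{10}$$

are real polynomials with $\deg P<N+j$ and $\deg Q_1\le N+j$. All zeros of $Q_1$ are real and negative.

### 3.3 Stability analysis

**Theorem 2.** *Let $p\in\mathcal C^1([0,1])$ with $p>0$ and $q\in\mathcal C^0([0,1])$ with $q\ge0$. Consider (5) with either measurement. For every $q_c\in\mathbb R$ and $\delta\ge0$ there is a controller (6) with $D_c=0$ such that:*

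1. *the closed loop is well posed and satisfies (7);*
2. *all eigenvalues of $A_c$ are real and less than $-\delta$.*

*As $a=q_c+\delta\to\infty$, its order can be taken at most*

$$\Big(\frac{8\pi}{\Gamma(1/4)^4}+o(1)\Big)\frac{\ell^2a}{\log a}.$$

**Proof.** Increasing $\delta$ strengthens both conclusions, so we may assume that $a$ is large. Set $A=a^{1-4\gamma}$.

We first bound $E$. By (3) and (8),

$$|\psi(s)|+|\Lambda_0(s)|\le\frac{Ca^{2-5\gamma}}{\operatorname{dist}(s,J)}.$$

Hence $|\Theta|\le Ca^{1-5\gamma}\log a$ wherever $\operatorname{dist}(s,J)\ge N$ and $\operatorname{Re}s\ge-3N$. The maximum principle extends this bound to $\operatorname{dist}(s,J)\le N$. The product in (9) has $O(\sqrt a)$ factors. Each has modulus at least $1/a$ on $\overline{\mathbb C}_+$ and at most $Ca$ on $\mathcal L$. Therefore

$$|E|\ge e^{-A}\ \text{ on }\overline{\mathbb C}_+,\qquad|E|\le e^A\ \text{ on }\mathcal L.\tag{11}$$

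We next bound $r$. Off $J$ we have $r=\kappa\psi\,(e^\Lambda-1)/\Lambda$ and $|\Lambda|\le|\kappa\psi|$, so that $|r|\le|\kappa\psi|e^{|\kappa\psi|}$. For $|s|\ge2a$ and $\operatorname{Re}s\ge-N$,

$$|\kappa\psi|\le Ca^{2-5\gamma}(a/|s|)^m/|s|\le A .$$

Since $(a/Z)^m\le a^{-2}$, it follows that $|E|\ge1/2$ for $|s|\ge Z$ in $\overline{\mathbb C}_+$. Using (8) and (11) on the part of $\mathcal L$ where $|\zeta|\le2a$, we also obtain

$$\int_{\mathcal L}|r|\,|d\zeta|\le e^{2A},\qquad\int_{\mathcal L\cap\{|\zeta|\ge Z\}}|r|\,|d\zeta|\le C.\tag{12}$$

The function $r$ tends to zero at infinity to the right of $\mathcal L$. Cauchy's formula thus gives, for $s\in\overline{\mathbb C}_+$,

$$r(s)-\tilde r(s)=\frac1{2\pi i}\int_{\mathcal L}\frac{r(\zeta)W(s,\zeta)}{s-\zeta}\,d\zeta .$$

Here $|s-\zeta|\ge N/2$. Also $|\sigma(s)|\le1<|\sigma(\zeta)|$, so $|W|\le1$. The kernel is much smaller in two cases.

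- If $|\zeta|\le2Z$, then $|\sigma(\zeta)|^2\ge1+4\beta/(9Z)$. Hence $|W|\le e^{-cj\beta/Z}\le e^{-4A}$.
- If $|s|\le Z$ and $|\zeta|\ge2Z$, then $\operatorname{Re}\sigma(s)\le0$ and $|\arg\sigma(\zeta)|\le\pi/3$. Hence $|W|\le\cos^j(\pi/12)\le e^{-4A}$.

By (12), $|r-\tilde r|\le e^{-2A}$ for $|s|\le Z$, and $|r-\tilde r|\le e^{-2A}+C/N$ for $|s|\ge Z$. In both regions $|\Phi(r-\tilde r)|<|E|$. Consequently

$$1+\tilde r\Phi=E-\Phi(r-\tilde r)$$

has no zero in $\overline{\mathbb C}_+$, and it has a simple pole at each $\mu_n\ge0$. By (10), the function $Q_1\Delta+P=Q_1\Delta(1+\tilde r\Phi)$ has no zero in $\overline{\mathbb C}_+$.

Lemma 1(ii) now provides the controller. Its order is

$$N+j=\Big(\frac h{1/2-5\gamma}+o(1)\Big)\frac a{\log a}.$$

As $h>h_*$ and $\gamma$ are arbitrary, and $2h_*=8\pi/\Gamma(1/4)^4$, the proof is complete. ∎

## 4. Case of a controller with slow poles

We now show how many states are saved by accepting some slow poles.

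### 4.1 Control design

Let $j$ be an integer with $\log a\le j\le c_0\sqrt a$, and set $N=\lceil a/j\rceil$ and $b=60a$. Let $\eta$ be given by Lemma A.2 for $h=1$. We fix $c_0$ so small that $j\le\min(N_0,N)$ and $120a\le\eta N^2$ for large $a$. Let $\Phi=P_0/(Q_0\Delta)$ be the function provided by that lemma.

*A rational function that vanishes at the slow modes.* Let $m\ge1$ be the least integer with $17^m\ge N_0/j$. Let $L_0,\dots,L_m$ be the Lagrange polynomials of the nodes $x_l=-a-la/m$, $0\le l\le m$. For $t\in[0,a]$,

$$\sum_l|L_l(t)|\le\frac{(6m)^m}{m!}\le17^m\le\frac{17N_0}j.$$

The numbers $\sum_{\mu_n\ge0}L_l(\mu_n)$ add up to $N_0$. Round them to integers $e_l$ with the same sum, changing each by at most $1$. Define

$$\Pi(s)=\prod_{\mu_n\ge0}(s-\mu_n),\qquad U(s)=\Pi(s)\prod_{l=0}^m(s-x_l)^{-e_l}.$$

For $|s|\ge53a$,

$$\log U(s)=\sum_{\mu_n\ge0}\log(1-\mu_n/s)-\sum_le_l\log(1-x_l/s).$$

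Interpolating $t\mapsto\log(1-t/s)$ at the $x_l$ produces an error of at most $(3/51)^{m+1}$ on $[0,a]$. So $|\log U(s)|\le N_017^{-m}+m+1$. Altogether,

$$\deg U\le CN,\qquad|\log U|\le Cj\ \text{ for }|s|\ge53a,\qquad|U|\le e^{CN}\ \text{ on }\overline{\mathbb C}_+.\tag{13}$$

For $|s|\le53a$, the last bound is obtained factor by factor, after dividing each factor by $a$.

*A rational model of $\Phi$.* The variable $\sigma=s/(s+2b)$ maps $\operatorname{Re}s>-b$ onto the unit disc. Let $\tilde\Phi$ be the Taylor polynomial of $\Phi$ in $\sigma$ of degree $d=C_1N$. The large integer $C_1$ will be chosen later. Since $|\Phi|\le1$, for large $a$ we have on that half-plane

$$|\Phi-\tilde\Phi|\le\frac{|\sigma|^d}{1-|\sigma|},\qquad|\Phi|+|\tilde\Phi|\le d+2\le e^{2j}.\tag{14}$$

For $|s|\le54a$ we have $|\sigma|\le9/11$ and $|\Phi|\ge e^{-114j}$. So $|\tilde\Phi|\ge e^{-114j}/2$ on this disc when $C_1$ is large.

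*The controller.* Let $\kappa(s)=(2b/(s+2b))^j$. Let $H$ be the sum of the principal parts of $1/(U\kappa\tilde\Phi)$ at the zeros of $U$, which are its only poles in $|s|\le54a$. Set

$$X=U\kappa H,\qquad V=\frac1U-\kappa\tilde\Phi H,\qquad\text{so that}\quad UV=1-X\tilde\Phi .$$

Then $V$ is holomorphic on $\operatorname{Re}s\ge-b$, and $X$ is holomorphic on $\overline{\mathbb C}_+$. The real rational functions

$$\mathfrak p=\frac{XP_0}{Q_0\Pi},\qquad\mathfrak q=\frac{UV}\Pi$$

have degree $O(N)$ and no pole in $\overline{\mathbb C}_+$. Multiplying both by the product of their reduced denominators gives polynomials $P$ and $Q_1$ of degree $O(N)$.

### 4.2 Stability analysis

**Theorem 3.** *Under the assumptions of Theorem 2, there are $C,a_0>0$, depending only on $p$ and $q$, with the following property. For all $a=q_c+\delta\ge a_0$ and all integers $k\ge0$, there is a $\delta$-stabilizing controller with $D_c=0$, with at most $k$ slow poles, and of order at most*

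$$C\Big(\sqrt a+\frac a{k+\log a}\Big).$$

**Proof.** We analyze the above design. Until $C_1$ is chosen, the constants $C$ and $K$ do not depend on it.

Write $H$ as a Cauchy integral over $|\zeta|=53a$. By (13) and the lower bound on $\tilde\Phi$, we get $|H|\le e^{Cj}$ for $|s|\ge54a$. Together with (13), (14) and the maximum principle in $|s|\le54a$, this gives

$$|V|\le e^{Cj}\quad\text{on }\operatorname{Re}s\ge-b.$$

In $\overline{\mathbb C}_+$ we have $|X|\le e^{Cj}|\kappa|$ for $|s|\ge54a$, and $X=(1-UV)/\tilde\Phi$ for $|s|\le54a$. Therefore $|X|\le e^{CN}$ on $\overline{\mathbb C}_+$, and there is $K\ge54$ such that $|X|\le e^{-3j}$ when $|s|\ge Ka$. For such $s$, (14) yields

$$|X(\Phi-\tilde\Phi)|\le\tfrac12,\qquad|V|=\frac{|1-X\tilde\Phi|}{|U|}\ge e^{-Cj}.$$

The variable $\sigma$ maps the remaining half-disc $\{s\in\overline{\mathbb C}_+:|s|\le Ka\}$ onto a compact subset of the unit disc that is independent of $a$. This has two consequences.

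First, Jensen's formula, based at $s=Ka$, shows that $V$ has at most $Cj$ zeros in $\overline{\mathbb C}_+$. These are exactly the zeros of $Q_1$ there.

Second, by (14), we can fix $C_1$ so that $|X(\Phi-\tilde\Phi)|\le1/2$ on this half-disc as well. Then

$$\mathfrak q\Delta+\mathfrak p=\frac\Delta\Pi\big(1+X(\Phi-\tilde\Phi)\big)$$

has no zero in $\overline{\mathbb C}_+$. Lemma 1(ii) provides a $\delta$-stabilizing controller of order at most $C_2a/j$, with at most $C_2j$ slow poles, for some constant $C_2$.

If $k\ge2C_2\log a$, we take $j=\lfloor\min(k/C_2,c_0\sqrt a)\rfloor$. Otherwise the controller of Theorem 2 meets the bound. ∎

## 5. Optimality of the orders

### 5.1 A necessary condition

For a monic real polynomial $Q$ with at most $k$ zeros in $\mathbb C_+$, define

$$B(s)=\prod_{Q(\zeta)=0,\ \zeta\in\mathbb C_+}\frac{s-\zeta}{s+\bar\zeta}.$$

This function is real on the real axis and bounded by $1$ on $\overline{\mathbb C}_+$. The inequality $|t+\bar\zeta|\le|t-\zeta|+2t$ gives

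$$\frac1x\int_x^{2x}\log\frac1{|B(t)|}\,dt\le Ck\qquad\text{for all }x>0.\tag{15}$$

**Proposition 4.** *Fix $0<h<h_*$. Consider a sequence of data $(a,N,P,Q)$ with $a\to\infty$ and $a=o(N^2)$. Here $P,Q$ are real polynomials, $Q$ is monic, and $\deg P\le\deg Q=N$. Assume that:*

- *the zeros of $\chi=Q\Delta+P$ satisfy $\operatorname{Re}s\le-1$;*
- *the zeros of $Q\Delta$ satisfy $|\operatorname{Re}s|\ge1$;*
- *$Q$ has at most $k=o(N)$ zeros in $\mathbb C_+$.*

*Then, from some index on,*

$$\sum_{\mu_n>0}B(\mu_n)^2e^{h\mu_n/N}\le C\Big(N\log N+\frac{a^3}{N^3}\Big).\tag{16}$$

**Proof.** The polynomial $\tilde Q=Q/B$ is monic and has all its zeros in the open left half-plane, so its coefficients are positive. Set $g=P/(\tilde Q\Delta)$, so that $\chi=\tilde Q\Delta(B+g)$. Note that $P\neq0$, since $\Delta$ has zeros in $\mathbb C_+$.

*Step 1: the loop gain is not exponentially large at the scale $N^2$.* Let $R$ be the least number $R\ge N^2$ such that

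$$\max_{|s|=R}|P(s)|\le\tilde Q(R)\Delta(R).\tag{17}$$

It exists by (4). For $w\in[25,50]$, using $N\le\sqrt R$ and (4),

$$|g(Rw)|\le w^N\frac{\Delta(R)}{\Delta(Rw)}\le e^{\sqrt R(\log w+1-\sqrt w+o(1))}\le e^{-\sqrt R/2}.\tag{18}$$

By (15), some $s_0\in[25R,50R]$ satisfies $|B(s_0)|\ge e^{-Ck}$. Then $|\chi(s_0)|\ge e^{-C\sqrt R}\tilde Q(R)$.

For $|s|=\rho\ge R$ we have $|Q(s)|\le2^{N/2}\tilde Q(\rho)\le2^{N/2}(\rho/R)^N\tilde Q(R)$. With (4) and (17), this gives $|\chi(s)|\le e^{C\sqrt\rho}\tilde Q(R)$. By Jensen's formula at $s_0$, the function $\chi$ has at most $C\sqrt\rho$ zeros in $|s|\le\rho$, for every $\rho\ge R$. The same is true of $Q$, $\tilde Q$ and $\Delta$. Summing over the zeros of these four functions,

$$\sum_\zeta\min(1,R/|\zeta|)\le C\sqrt R.\tag{19}$$

All four have order less than one, so their logarithmic derivatives are the sums $\sum1/(s-\zeta)$ over their zeros.

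Consider $R^{-1/2}\log(B+g)(Rw)$, with the branch that is real for large real $w$. These functions are holomorphic for $\operatorname{Re}w>a/R$. By (19), their derivatives are bounded on compact subsets of $\mathbb C_+$. By (15) and (18), they tend to zero in measure on $[25,50]$. Montel's theorem and the identity theorem show that they tend to zero locally uniformly in $\mathbb C_+$. In particular $|g(Rw)|\le e^{o(\sqrt R)}$ locally uniformly.

It follows that $|P|\le e^{o(\sqrt R)}\tilde Q(R)\Delta(R/4)$ on $[R/9,R/4]$. By the Bernstein–Walsh inequality, the maximum of $|P|$ on $|s|=R$ exceeds this bound by a factor of at most $C^N$. If $R>N^2$, then (17) is an equality, and (4) gives $e^{(1/2+o(1))\sqrt R}\le C^N$. So $R\asymp N^2$ in all cases. Therefore (19) holds with $N^2$ in place of $R$, and

$$|(B+g)(N^2w)|=e^{o(N)},\qquad|g(N^2w)|\le e^{o(N)}\tag{20}$$

locally uniformly in $w\in\mathbb C_+$.

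*Step 2: the loop gain decays at a definite rate.* Let $F$ and $I=[-iY,iY]$ be as in Lemma A.1, and let $\mathcal D=\{w\in\mathbb C_+:|w|<Y/2\}$. We claim that, locally uniformly in $\mathcal D$,

$$|g(N^2w)|\le e^{-N(\operatorname{Re}F(w)-o(1))}.\tag{21}$$

Let $G$ be the Green function of the complement of $I$ in the Riemann sphere, extended by zero on $I$. Let $\omega_w$ be the harmonic measure on $I$ seen from $w$. The standard balayage identity [15, Sec. II.4] reads

$$\log|w-\zeta|=\int\log|t-\zeta|\,d\omega_w(t)+G(w,\infty)-G(w,\zeta),\qquad\zeta\in\mathbb C.\tag{22}$$

We first check that

$$G(w,\zeta)+G(w,\bar\zeta)\le2G(w,\infty)\qquad\text{for }w\in\mathcal D,\ \operatorname{Re}\zeta\le0.\tag{23}$$

By the maximum principle in $\zeta$, it suffices to treat $\zeta\in i\mathbb R\setminus I$. Write $w=\frac Y2(\alpha-1/\alpha)$ with $|\alpha|>1$, and $\zeta=\pm\frac{iY}2(\tau+1/\tau)$ with $\tau>1$. The difference between the two sides of (23) is

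$$\log\frac{\big|\tau^2+\alpha^2/|\alpha|^4\big|}{|\tau^2+\alpha^2|}.$$

It is nonpositive, because $w\in\mathcal D$ implies $|\arg\alpha|\le\pi/6$, hence $\operatorname{Re}\alpha^2\ge0$.

Let $v(w)=N^{-1}\log|(\tilde Q/P)(N^2w)|$. Apply (22) to each linear factor, using (23) for those of $\tilde Q$ and $G\ge0$ for those of $P$. Since $\deg P\le N$,

$$v(w)\ge\int v\,d\omega_w-G(w,\infty).$$

Lemma A.1(i) and (22) give $\operatorname{Re}(\sqrt w-F(w))=\int\operatorname{Re}\sqrt t\,d\omega_w(t)+G(w,\infty)$. Adding the two relations,

$$v(w)+\operatorname{Re}\sqrt w\ge\operatorname{Re}F(w)+\int\big(v(t)+\operatorname{Re}\sqrt t\big)\,d\omega_w(t).\tag{24}$$

We now replace $t$ by $t+\varepsilon$ in the integrand. This changes each term $\log|t-\zeta|$ by at most $\log(1+\varepsilon/|t-i\operatorname{Im}\zeta|)$, and $v$ has at most $2N$ such terms, each of weight $1/N$. For $w$ in a compact set, $\omega_w$ is bounded by a multiple of the arcsine law, whose density lies in $L^{3/2}$. By Hölder's inequality, the change of the integral tends to zero with $\varepsilon$, uniformly along the sequence.

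On the compact set $I+\varepsilon$, (4) and (20) give $v(t)+\operatorname{Re}\sqrt t\ge-o(1)$. So the integral in (24) is at least $-o(1)$. By (4), the left side of (24) equals $-N^{-1}\log|g(N^2w)|+o(1)$. This proves (21).

*Step 3: a bound on a whole semicircle.* Let $S=Q\Delta/\chi=B/(B+g)$ be the sensitivity function, and set

$$T=B^2\frac{S'}S=\frac{B(B'g-Bg')}{B+g}.$$

The only singularities of $T$ in $\overline{\mathbb C}_+$ are simple poles at the $\mu_n>0$, with residues $B(\mu_n)^2$.

We have $|B(s)/(s-\zeta)|\le1$ on $\overline{\mathbb C}_+$ for each zero $\zeta\in\mathbb C_+$ of $Q$. The partial fraction expansion of $S'/S$ and (19) then give

$$|T(s)|\le C_3N\qquad\text{for }s\in\overline{\mathbb C}_+,\ 2a\le|s|\le N^2.$$

By (20), (21) and Cauchy's estimates, $T$ also satisfies the bound (21).

Choose $h<h_1<h_2<h_*$. By Lemma A.1(ii), there is $\rho\in(0,1/2)$ such that $\operatorname{Re}F(w)\ge h_2\operatorname{Re}w$ for $w\in\mathbb C_+$ with $|w|\le2\rho$. For fixed $0<\varepsilon<\rho/2$, consider the subharmonic function

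$$N^{-1}\log\frac{|T(N^2w)|}{C_3N}+h_1\operatorname{Re}w$$

on the half-annulus $\{w\in\mathbb C_+:\varepsilon<|w|<2\rho\}$. It is nonpositive on the imaginary axis. From some index on, it is also nonpositive on the part of the outer arc where $\operatorname{Re}w\ge\varepsilon$. On the rest of the two arcs it is at most $h_1\varepsilon$.

At a point with $|w|=\rho$, the harmonic measure of the two arcs is at most $C\operatorname{Re}w/\rho$, with $C$ independent of $\varepsilon$. This follows by reflection across the imaginary axis. So our function is at most $C\varepsilon\operatorname{Re}w/\rho$ there. Taking $\varepsilon$ small gives

$$|T(s)e^{hs/N}|\le C_3N\qquad\text{for }s\in\overline{\mathbb C}_+,\ |s|=\rho N^2.\tag{25}$$

*Step 4: residues.* Integrate $T(s)e^{hs/N}(a/(s+a))^3$ over the boundary of the half-disc $\{s\in\mathbb C_+:|s|<\rho N^2\}$. The residues are nonnegative, and their sum is at least one eighth of the left side of (16). By (25), the semicircle contributes at most $Ca^3/N^3$. On the diameter, each zero $\zeta$ of $Q\Delta$ or of $\chi$ contributes at most

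$$\int_{-N^2}^{N^2}\frac{dy}{|iy-\zeta|}\le C\min(1,N^2/|\zeta|)\log N.$$

By (19), these contributions add up to at most $CN\log N$. ∎

### 5.2 Least order

Recall that $N_k^\star$ is the least order of a $\delta$-stabilizing controller (6) with at most $k$ slow poles. A feedthrough term $D_c$ is allowed.

**Theorem 5.** *Let $p\in\mathcal C^1([0,1])$ with $p>0$ and $q\in\mathcal C^0([0,1])$ with $q\ge0$. Consider (5) with either measurement, with $q_c\in\mathbb R$ and $\delta\ge0$. Then*

$$N_0^\star=\Big(\frac{8\pi}{\Gamma(1/4)^4}+o(1)\Big)\frac{\ell^2a}{\log a}\qquad\text{as }a=q_c+\delta\to\infty.$$

*Moreover, there are $c,C,a_0>0$, depending only on $p$ and $q$, such that for all $a\ge a_0$ and all $k\ge0$,*

$$c\Big(\sqrt a+\frac a{k+\log a}\Big)\le N_k^\star\le C\Big(\sqrt a+\frac a{k+\log a}\Big).$$

Since $N_0\sim\ell\sqrt a/\pi$ by (3), these statements are (1) and (2).

**Proof.** The upper bounds are Theorems 2 and 3.

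For the lower bounds, consider a sequence of $\delta$-stabilizing controllers with $a\to\infty$ and with $k=o(\sqrt a)$ slow poles. By Lemma 1(i), $\chi$ has no zero in $\mathbb C_+$. We may raise the order to any larger value $N$ by multiplying $P$ and $Q$ by a power of $s+1$.

The function $Q\Delta$ has $O(\sqrt a)$ zeros in $\overline{\mathbb C}_+$. So some line $\operatorname{Re}s=\beta$, with $1\le\beta\le C\sqrt a$, is at distance at least $1$ from all its zeros. Translating this line to the imaginary axis replaces $a$ by $a-\beta\sim a$, which we denote again by $a$. Proposition 4 then applies whenever $\sqrt a=o(N)$.

*Stable controllers.* Suppose that $N_0^\star\le c_1a/\log a$ along a sequence, with $c_1>0$ fixed. Apply (16) with $B=1$ and $N\sim c_1a/\log a$. For fixed $\varepsilon\in(0,1)$, at least $c\sqrt a$ of the $\mu_n$ exceed $(1-\varepsilon)a$. Hence

$$\sqrt a\;a^{h(1-\varepsilon)/c_1+o(1)}\le Ca.$$

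This forces $c_1\ge2h(1-\varepsilon)$. Letting $h\to h_*$ and $\varepsilon\to0$ gives $c_1\ge2h_*$.

*General case.* We claim that, for large $a$, a $\delta$-stabilizing controller of order $N'$ with exactly $k$ slow poles satisfies

$$N'(k+\log a)\ge ca.\tag{26}$$

Otherwise $N'(k+\log a)=o(a)$ along a sequence. As $k\le N'$, we get $k=o(\sqrt a)$. We can then choose $N\ge N'$ with $\sqrt a=o(N)$ and $N(k+\log a)=o(a)$.

By (15), the set $\{t\in[a/4,a/2]:|B(t)|<e^{-Kk}\}$ has length at most $Ca/K$. It consists of at most $2k+1$ intervals, since $B$ is real rational of degree at most $k$. By (3), it contains at most $C\sqrt a/K+C(k+1)$ of the $\mu_n$, whereas $[a/4,a/2]$ contains at least $c\sqrt a$ of them.

For a large fixed $K$, some $\mu_n\ge a/4$ therefore satisfies $|B(\mu_n)|\ge e^{-Kk}$. Now (16) gives $ha/(4N)\le2Kk+C\log a$, which contradicts the choice of $N$. This proves (26).

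Finally, (26) and $k\le N'$ imply $N'\ge c\sqrt a$. These two inequalities give the stated lower bound. ∎

**Remark 6.** Let $\delta>0$ be fixed and $q_c\to\infty$. Theorem 5, applied with the rate $0$, shows that the order in Theorem 2 is asymptotically minimal even among stabilizing controllers for which $A_c$ is only required to be Hurwitz. For $z_t=z_{xx}+q_cz$, this order is equivalent to $(0.1454\ldots)\,q_c/\log q_c$.

**Remark 7.** By (2), a family of $\delta$-stabilizing controllers of order $O(N_0)$ must have at least $cN_0$ slow poles when $N_0$ is large. This applies in particular to linear time-invariant observer-based designs.

## 6. Conclusion

A 1-D reaction-diffusion equation with Dirichlet actuation and a Dirichlet or Neumann measurement at the opposite end can be stabilized in $H^1$ norm, at any rate, by a finite-dimensional controller that is stable at that rate. We found the exact leading term of the least order of such a linear time-invariant controller. We also determined, up to constants, how this order decreases when slow poles are allowed. The order estimates are asymptotic, and we make no claim about the size of the gains or about robustness. Distributed measurements are not covered, since the plant may then have unstable zeros. Finding the exact constant in (2) when $k$ grows with $N_0$ is a natural next question.

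## References

[1] M. Bajodek, H. Lhachemi, G. Valmorbida. Design of low-dimensional controllers for high-dimensional systems. arXiv:2310.13477.

[2] R. F. Curtain. Finite-dimensional compensator design for parabolic distributed systems with point sensors and boundary input. *IEEE Trans. Automat. Control* 27, 1982.

[3] K.-J. Engel, R. Nagel. *One-Parameter Semigroups for Linear Evolution Equations.* Springer, 2000.

[4] C. Ganesh, J. B. Pearson. Design of optimal control systems with stable feedback. *Proc. American Control Conference*, 1986.

[5] L. Grüne, T. Meurer. Finite-dimensional output stabilization for a class of linear distributed parameter systems – a small-gain approach. arXiv:2104.06102.

[6] A. N. Gündeş, H. Özbay. Strong stabilization of high order plants. *Automatica* 140:110256, 2022.

[7] G. H. Hardy. *Divergent Series.* Oxford University Press, 1949.

[8] R. Katz, E. Fridman. Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs. *Automatica* 122:109285, 2020.

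[9] H. Lhachemi, C. Prieur. Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement. *Automatica* 135, 2022. arXiv:2108.10664.

[10] B. Li, E. Fridman, G. Weiss. Output regulation for linear parabolic systems using finite-dimensional tracking-error-based control. arXiv:2607.23032.

[11] H. Logemann. Stabilization and regulation of infinite-dimensional systems using coprime factorizations. In *Analysis and Optimization of Systems*, Springer, 1993.

[12] H. N. Mhaskar, E. B. Saff. Extremal problems for polynomials with exponential weights. *Trans. Amer. Math. Soc.* 285, 1984.

[13] V. Natarajan, L. Paunonen. Reduced-order control of parabolic systems with unbounded input and output operators. arXiv:2612.43405.

[14] L. Paunonen, D. Phan. Reduced order controller design for robust output regulation. arXiv:1811.05893.

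[15] E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.

[16] O. J. M. Smith. Closer control of loops with dead time. *Chemical Engineering Progress* 53, 1957.

[17] M. C. Smith, K. P. Sondergeld. On the order of stable compensators. *Automatica* 22, 1986.

[18] O. J. Staffans. Stabilization of a distributed system with a stable compensator. *Math. Control Signals Systems* 5:1–22, 1992.

[19] V. Totik. *Weighted Approximation with Varying Weight.* Lecture Notes in Mathematics 1569, Springer, 1994.

[20] T. Xia, G. Casadei, F. Ferrante, L. Scardovi. Exponential stabilization of infinite-dimensional systems by finite-dimensional controllers. arXiv:2309.01934.

[21] D. C. Youla, J. J. Bongiorno, C. N. Lu. Single-loop feedback stabilization of linear multivariable dynamical plants. *Automatica* 10, 1974.

## Appendix A. Useful lemmas

The measure $\nu$ below is the Ullman distribution of exponent $1/2$; see [12,15,19]. We derive the facts that we need directly.

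**Lemma A.1.** *Let $I=[-iY,iY]$ and*

$$F(w)=\int_Y^\infty\operatorname{arsinh}\Big(\frac wu\Big)\frac{du}{2\sqrt{uY}},$$

*which is holomorphic off the rays $\pm i[Y,\infty)$. On these rays we use its limit from $\mathbb C_+$.*

*(i) $\operatorname{Re}F=0$ on $I$. There are a symmetric probability measure $\nu$ on $I$ and a real number $c_\nu$ such that*

$$\operatorname{Re}(\sqrt w-F(w))=\int\log|w-\zeta|\,d\nu(\zeta)+c_\nu,\qquad w\in\overline{\mathbb C}_+.$$

*(ii) $F'(0)=h_*$, and $\operatorname{Re}F(w)=(h_*+o(1))\operatorname{Re}w$ as $w\to0$.*

*(iii) $\operatorname{Re}F(\rho+iy)\ge F(\rho)$ for all $\rho>0$ and $y\in\mathbb R$.*

**Proof.** Scaling and an integration by parts give, for $w>0$,

$$\int_0^\infty\operatorname{arsinh}\Big(\frac wu\Big)\frac{du}{2\sqrt u}=\sqrt w\int_0^\infty\frac{du}{\sqrt{u(1+u^2)}}=\sqrt w\,\frac{\Gamma(1/4)^2}{2\sqrt\pi}=\sqrt{wY}.$$

This identity extends to $\overline{\mathbb C}_+$. So $\sqrt w-F(w)$ is the mean of $\operatorname{arsinh}(w/u)$ for the probability measure $du/(2\sqrt{uY})$ on $(0,Y)$. If $\nu_u$ is the arcsine law on $[-iu,iu]$, then

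$$\operatorname{Re}\operatorname{arsinh}(w/u)=\int\log|w-\zeta|\,d\nu_u(\zeta)+\log(2/u),$$

and this quantity vanishes on $[-iu,iu]$. Averaging in $u$ proves (i).

Differentiation under the integral gives $F'(0)=1/Y$. With $\operatorname{Re}F=0$ on $I$, this proves (ii).

Finally, $\cosh\operatorname{Re}\operatorname{arsinh}(w/u)=(|w-iu|+|w+iu|)/(2u)$ is even and convex in $\operatorname{Im}w$. This proves (iii). ∎

The next lemma says that $N$ controller zeros reduce the effect of the fast modes to a delay close to $h_*/N$.

**Lemma A.2.** *Let $\ell=1$ and $h>h_*$. There is $\eta>0$ with the following property. For every integer $N\ge1/\eta$ and all $a,b\ge0$ with $a+b\le\eta N^2$, there are real polynomials $P_0,Q_0$ of degree at most $N$ such that:*

1. *the zeros of $Q_0$ are real and less than $-b$;*
2. *$\Phi=P_0/(Q_0\Delta)$ is holomorphic, zero-free and bounded by $1$ on $\operatorname{Re}s\ge-b$;*
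3. *on the disc $|s+b|\le\eta N^2$, $\Phi$ has a holomorphic logarithm that is real on the real axis and satisfies $|\log\Phi(s)|\le h|s+b|/N$.*

**Proof.** Fix $\rho\in(0,1/4)$ so small that $F'(\rho)+\rho<(1-\sqrt\rho)h$. For $\operatorname{Re}w>-\rho$, define

$$f(w)=F(\rho)-F(w+\rho)-\rho\log(1+w).$$

Then $f(0)=0$ and $|f'(0)|<(1-\sqrt\rho)h$. By Lemma A.1(iii),

$$\operatorname{Re}f(iy)\le-\tfrac\rho2\log(1+y^2).\tag{27}$$

Lemma A.1(i) and the identity $\sqrt w=\int_0^\infty\log(1+w/t)\frac{dt}{2\pi\sqrt t}$ give

$$f(w)=\int\log\Big(1+\frac w{\rho-\zeta}\Big)d\nu(\zeta)-\int_\rho^\infty\log\Big(1+\frac wt\Big)\Big(\frac{dt}{2\pi\sqrt t}+d\tau(t)\Big).$$

Here $\tau$ is the sum of the density $\frac1{2\pi}\big((t-\rho)^{-1/2}-t^{-1/2}\big)$ on $(\rho,\infty)$ and a mass $\rho$ at $t=1$. Its total mass is $|\tau|=\sqrt\rho/\pi+\rho<1$.

We discretize this formula. All limits are taken as $N\to\infty$ and $(a+b)/N^2\to0$. Set

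$$L=\lfloor(1-\sqrt\rho)N\rfloor,\qquad w=\frac{s+b}{L^2},\qquad t_n=\frac{\lambda_n-a-b}{L^2}.$$

The zeros of $\Delta$ are the points $w=-t_n$. By (3), $L^{-1}\#\{t_n\le t\}\to\sqrt t/\pi$ uniformly in $t\ge\rho$.

Choose $L$ points $\zeta_l\in I$, symmetric under conjugation, with $L^{-1}\sum\delta_{\zeta_l}\to\nu$ weakly. Choose $\lfloor|\tau|L\rfloor$ points $t_l'\ge\rho$ with $L^{-1}\sum\delta_{t_l'}\to\tau$ weakly. Quantiles of the two measures will do. Define

$$\Phi=\prod_l\Big(1+\frac w{\rho-\zeta_l}\Big)\prod_{t_n>\rho}\Big(1+\frac w{t_n}\Big)^{-1}\prod_l\Big(1+\frac w{t_l'}\Big)^{-1}.$$

Then $\Phi=P_0/(Q_0\Delta)$ with $Q_0=\prod_l(1+w/t_l')$ and

$$\deg P_0=L+\#\{t_n\le\rho\}=\big(1+\sqrt\rho/\pi+o(1)\big)L\le N.$$

This proves the degree bounds and item 1.

The function $f_L=L^{-1}\log\Phi$ is holomorphic for $\operatorname{Re}w>-\rho$ and vanishes at $0$. It converges to $f$ locally uniformly, the tails being controlled by $\#\{t_n\le t\}\le CL\sqrt t$. Hence $|f_L'|\le hL/N$ eventually holds on a fixed disc around $w=0$. This gives item 3.

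It remains to show that $\operatorname{Re}f_L\le0$ on $\overline{\mathbb C}_+$. There we have $|1+w/t|\ge1$ for all $t>0$, and $|1+w/t|\ge\sqrt2$ for $t\le|w|$. So, for $|w|$ larger than a fixed number,

$$\operatorname{Re}f_L(w)\le\log(1+|w|/\rho)-c\sqrt{|w|}<0.$$

The function $y\mapsto\operatorname{Re}f_L(iy)$ is even and vanishes at $0$. By (27) and the convergence of derivatives, its second derivative is eventually negative on a fixed neighbourhood of $0$. It is therefore nonpositive on that neighbourhood. On the remaining compact part of the imaginary axis, it is eventually negative by (27). The maximum principle gives item 2.

All these conclusions hold once $1/N$ and $(a+b)/N^2$ are small enough, which fixes $\eta$. ∎
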